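\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\Q}{\mathcal{Q}_\rho}
\newcommand{\emin}{\operatorname{eig}_{\min}}

\begin{document}

\title{A Sharp PPAD-Completeness Threshold for Choosing the Common Matrix
in the Multiobjective Variable Metric Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variable metric method of Chen, Li and Yang uses one matrix $B$ for all objectives. Its superlinear convergence theorem assumes that $B$ is close to the sum of the Hessians weighted by the multiplier that $B$ itself produces. We determine how closely this assumption can be met efficiently at a given point. Let the objectives be quadratics whose Hessians are known and lie within distance $\rho<1$ of the identity. Let the subproblem be solved exactly, and let $B\geqslant aI$ for a fixed $a\in(0,1-\rho)$. The identity has Dennis--Mor\'e error at most $\rho$, and a matrix with error zero always exists. We prove that reaching error $\eta$ is PPAD-complete for every fixed $\eta\in(0,\rho)$. For $\eta<\rho/2$, three distinct Hessians suffice for hardness, whereas two can be handled in polynomial time. Moreover, choosing a weighted Hessian whose step multiplies the criticality measure by at most $\varepsilon$ takes polynomial time for fixed $\varepsilon$, and is PPAD-complete for $\varepsilon$ of order $m^{-4}$, where $m$ is the number of objectives. Finally, three strongly convex quadratics in the plane with a common minimizer show that the BFGS version of the method can violate the assumption forever and converge only linearly.

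\medskip\noindent
\textbf{Keywords} Multiobjective optimization $\cdot$ Variable metric method $\cdot$ Dennis--Mor\'e condition $\cdot$ PPAD-completeness

\noindent
\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C53 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

We consider the multiobjective optimization problem
\begin{equation}\tag{MOP}\label{MOP}
\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x))
\end{equation}
with smooth objectives. For $\lambda$ in the unit simplex $\Delta_m$, write $F_\lambda=\sum_i\lambda_iF_i$.

Second-order descent methods for \eqref{MOP} fall into two families. The first keeps one matrix per objective. It includes the Newton method of Fliege, Gra\~na Drummond and Svaiter \cite{FDS}, whose direction solves
\begin{equation}\label{newton}
\min_{d}\max_i\ \nabla F_i(x)^\T d+\tfrac12d^\T\nabla^2F_i(x)d,
\end{equation}
and the BFGS method of Prudente and Souza \cite{PS}. Both converge superlinearly on strongly convex problems with Lipschitz Hessians, and both solve a convex quadratically constrained problem in each iteration. The second family \cite{AP,CLY,LM} uses one positive definite matrix $B$. Its subproblem
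\begin{equation}\tag{QP}\label{QP}
\min_{d}\max_i\ \nabla F_i(x)^\T d+\tfrac12d^\T Bd
\end{equation}
is a quadratic program, with the inexpensive dual
\begin{equation}\tag{DP}\label{DP}
\min_{\lambda\in\Delta_m}\ \tfrac12\nabla F_\lambda(x)^\T B^{-1}\nabla F_\lambda(x).
\end{equation}

Chen, Li and Yang \cite{CLY} showed that the second family can also converge superlinearly. They introduced an aggregated form of the Dennis--Mor\'e condition \cite{DM},
\begin{equation}\label{DMlimit}
\frac{\|(B_k-\nabla^2F_{\lambda^k}(x_k))d_k\|}{\|d_k\|}\to0,
\end{equation}
where $d_k$ and $\lambda^k$ solve \eqref{QP} and \eqref{DP} for $x=x_k$ and $B=B_k$. Their convergence theorem \cite[Theorem 4]{CLY} assumes that, from some iteration on, $B_k$ is within an explicit tolerance of $\nabla^2F_{\lambda^k}(x_k)$. It does not assume that the gradients are independent. Weighted Hessians were later combined with objective-wise scalings \cite{CTY}, and the recent superlinear convergence theorem of Chen and Yang \cite[Theorem 3.1]{CY} assumes a scaled version of \eqref{DMlimit}.

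These assumptions are implicit, because $B_k$ must approximate a matrix that depends on $\lambda^k$, while $\lambda^k$ is computed from $B_k$. This difficulty is noted in \cite[Sect.~7]{CLTY}, and implementations work with earlier multipliers. This leads to a question: how well can any efficient rule match $B$ to its own multiplier at the current point, if it is given all the Hessians?

We answer the question for quadratic objectives with $\|\nabla^2F_i-I\|\leqslant\rho<1$. Here $m$ and $n$ are part of the input, and \eqref{DP} is solved exactly.
\begin{itemize}
\item The choice $B=I$ makes the quotient in \eqref{DMlimit} at most $\rho$, and some weighted Hessian makes it zero. Among matrices $B\geqslant aI$, with $a\in(0,1-\rho)$ fixed, reaching any fixed level $\eta\in(0,\rho)$ is PPAD-complete (Theorem~\ref{tmain}). Thus any constant improvement on the guarantee of the identity is as hard as computing a Nash equilibrium.
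\item Let $\sigma$ be the Armijo parameter. The identity meets the tolerance of \cite[Theorem 4]{CLY} when $\rho<(1-\sigma)/2$. Meeting it is PPAD-complete when $\rho>(1-\sigma)/2$ (Theorem~\ref{ttol}).
\item For weighted Hessians, and for a larger class of matrices that we call faithful, the progress made by the step is also hard to secure. Multiplying the criticality measure by at most $\varepsilon$ in one step takes polynomial time for fixed $\varepsilon$, and is PPAD-complete for $\varepsilon$ of order $m^{-4}$ (Theorem~\ref{tstep}).
\end{itemize}
By comparison, the convex problem \eqref{newton} reaches a Pareto point of such a problem in one step. Replacing it by \eqref{QP} with a matching weighted Hessian therefore turns a convex problem into a general fixed point problem.

These results concern the choice of a matrix at a prescribed point. They do not exclude that \eqref{DMlimit} holds in the limit on a particular problem. We show by an example, however, that the BFGS update of \cite{CLY} does not always deliver \eqref{DMlimit} in the limit either.

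We know of no earlier complexity lower bound for the choice of the common matrix. Our reductions start from theorems of Mehta \cite{Mehta} and of Chen, Deng and Teng \cite{CDT}. We also use Mehta's idea of evaluating a circuit by a parametric linear program. The main new step is a construction that tolerates a constant error, and that works against all matrices $B\geqslant aI$, not only weighted Hessians.

Sect.~2 fixes notation and states the results we cite. Sect.~3 proves existence and the upper bounds. Sect.~4 proves the two sharp thresholds. Sect.~5 treats the progress of one step, and Sect.~6 gives the BFGS example. Sect.~7 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit vectors, and $\emin(B)$ for the least eigenvalue of a symmetric matrix $B$. The relation $B\geqslant B'$ means that $B-B'$ is positive semidefinite. A subscript $\lambda\in\Delta_m$ denotes the corresponding convex combination, as in $g_\lambda=\sum_i\lambda_ig_i$. Algorithms read and return rational numbers in binary. The fixed parameters $\rho,\eta,a,\sigma$ are rational.

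\begin{defi}
For $\rho\in(0,1)$, the class $\Q$ consists of the problems
\[
F_i(x)=g_i^\T x+\tfrac12x^\T H_ix,\qquad H_i=H_i^\T,\qquad \|H_i-I\|\leqslant\rho,\qquad i=1,\dots,m,
\]
with rational data and $0\notin\operatorname{conv}\{g_1,\dots,g_m\}$. The current point is $x=0$.
\end{defi}

A translation and a common scaling put any strongly convex quadratic problem with rational data, at any rational noncritical point, into this form for some $\rho$. The criticality measure is
\[
\omega(x)=\min_{\lambda\in\Delta_m}\|g_\lambda+H_\lambda x\|.
\]
It vanishes exactly at the Pareto critical points, which are Pareto optimal by strong convexity.

Let $h(d)=\max_ig_i^\T d$. For a symmetric positive definite $B$, let $d(B)$ be the solution of \eqref{QP} at $x=0$, and let $\Lambda(B)$ be the solution set of \eqref{DP}. By the KKT conditions, a pair $(d,\lambda)\in\R^n\times\Delta_m$ satisfies $d=d(B)$ and $\lambda\in\Lambda(B)$ if and only if
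\begin{equation}\label{KKT}
Bd=-g_\lambda,\qquad g_i^\T d=h(d)\ \text{ whenever }\lambda_i>0.
\end{equation}
In this case $d\neq0$ and $h(d)=-d^\T Bd$.

\begin{defi}
For $\lambda\in\Lambda(B)$ and $d=d(B)$, the \emph{Dennis--Mor\'e error} is
\[
E(B,\lambda)=\frac{\|(B-H_\lambda)d\|}{\|d\|}=\frac{\|g_\lambda+H_\lambda d\|}{\|d\|}\leqslant\|B-H_\lambda\|.
\]
The matrix $H_\lambda$ is a \emph{consistent metric} if $\lambda\in\Lambda(H_\lambda)$.
\end{defi}

PPAD is the class of search problems introduced by Papadimitriou \cite{Pap}. No polynomial-time algorithm is known for its complete problems. We use the following published results.

\begin{lem}\label{lknown}
\leavevmode
\begin{itemize}
\item[\rm(a)] {\rm\cite{KTK}} A rational convex quadratic program can be solved exactly in polynomial time.
\item[\rm(b)] {\rm(Hoffman's bound; see \cite[Theorem 10.5]{Sch})} For a rational matrix $A$, the distance from $p$ to $\{d:Ad\leqslant0\}$ is at most $K\|\max\{Ap,0\}\|_\infty$, where $\log K$ is polynomial in the size of $A$.
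\item[\rm(c)] {\rm\cite[Proposition 2.2]{EY}} Consider self-maps $\Psi$ of rational polytopes that are computable in polynomial time and have Lipschitz constant at most $2^{\mathrm{poly}(\mathrm{size})}$. Finding $\lambda$ with $\|\Psi(\lambda)-\lambda\|\leqslant\varepsilon$, for $\varepsilon>0$ given in binary, is in PPAD.
\item[\rm(d)] {\rm\cite[Theorem 14]{Mehta}} It is PPAD-hard to find a fixed point of a map $G:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for $\max$, addition, and multiplication by a rational constant.
\item[\rm(e)] {\rm\cite[Theorem 1.2]{CDT}} It is PPAD-hard to find a $1/k$-approximate Nash equilibrium of a $k\times k$ bimatrix game with payoffs in $[0,1]$, that is, mixed strategies from which neither player gains more than $1/k$ by deviating.
\end{itemize}
\end{lem}

\begin{rem}\label{rgamma}
In (d) it suffices to find $p\in[0,1]^2$ with $\|G(p)-p\|\leqslant\gamma$, for a suitable $\gamma=2^{-\mathrm{poly}(\mathrm{size})}$. Indeed, select at each $\max$ gate an argument that attains the maximum at $p$. The inputs for which these selections are valid form a polytope, on which $G$ is affine. Minimizing $\|G(p')-p'\|_\infty$ over this polytope is a linear program whose size is polynomial in that of the circuit. Its value is therefore either zero or larger than $\gamma$. So it is zero, and solving the program gives a fixed point.
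\end{rem}

\section{Consistent Metrics for MOPs}

Fix a problem in $\Q$. In this section, $K$ denotes quantities bounded by $2^{\mathrm{poly}(\mathrm{size})}$, and may change from line to line. Lemma~\ref{lknown}(a) gives $\omega(0)\geqslant1/K$. Define
\[
p(\lambda)=-H_\lambda^{-1}g_\lambda,\qquad
\Gamma(\lambda)=h(p(\lambda))-g_\lambda^\T p(\lambda)\geqslant0.
\]
The map $p$ is $K$-Lipschitz on $\Delta_m$, and $\omega(0)/2\leqslant\|p(\lambda)\|\leqslant K$. By \eqref{KKT}, $H_\lambda$ is a consistent metric if and only if $\Gamma(\lambda)=0$.

\begin{lem}\label{lpert}
If $B$ is positive definite and $B'\geqslant(1-\rho)I$, then
\[
\|d(B')-d(B)\|\leqslant\frac{\|(B'-B)d(B)\|}{1-\rho},\qquad
\|d(B')\|\leqslant\frac{\omega(0)}{1-\rho}.
\]
\end{lem}
\begin{proof}
Let $d=d(B)$ and $d'=d(B')$. Since $-Bd\in\partial h(d)$ and $-B'd'\in\partial h(d')$, we have $(Bd-B'd')^\T(d'-d)\geqslant0$. Hence
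\[
(d'-d)^\T B'(d'-d)\leqslant((B-B')d)^\T(d'-d),
\]
which gives the first bound. The second follows from $d'^\T B'd'=-h(d')\leqslant\omega(0)\|d'\|$.
\end{proof}

The next lemma turns a small value of $\Gamma$ into an exact solution of \eqref{DP}.

\begin{lem}\label{lround}
Let $0<\varepsilon<1-\rho$. There is $\zeta>0$, with $\log(1/\zeta)$ polynomial in the size of the problem and $\log(1/\varepsilon)$, such that every rational $\lambda\in\Delta_m$ with $\Gamma(\lambda)\leqslant\zeta^2$ has the following properties.
\begin{itemize}
\item[\rm(a)] $\omega(d(H_\lambda))\leqslant\varepsilon\omega(0)$.
\item[\rm(b)] From $\lambda$ one can compute in polynomial time a positive definite $B$ and $\lambda'\in\Lambda(B)$ with $\|B-H_{\lambda'}\|\leqslant\varepsilon$.
\end{itemize}
\end{lem}
\begin{proof}
Write $p=p(\lambda)$. The function $h(d)+\frac12d^\T H_\lambda d$ is $(1-\rho)$-strongly convex and is bounded below by $g_\lambda^\T p+\frac12p^\T H_\lambda p$. Its value at $p$ exceeds this bound by $\Gamma(\lambda)$. Thus $\|d(H_\lambda)-p\|^2\leqslant2\zeta^2/(1-\rho)$. Since $\omega(d)\leqslant\|H_\lambda(d-p)\|\leqslant2\|d-p\|$, assertion (a) follows.

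For (b), let $\zeta<1/(2m)$ and $\mathcal I=\{i:\lambda_i>\zeta\}$. Obtain $\lambda'\in\Delta_m$ by setting the other entries of $\lambda$ to zero and normalizing. Then $\|\lambda'-\lambda\|_1\leqslant2m\zeta$. Since $\Gamma(\lambda)=\sum_i\lambda_i(h(p)-g_i^\T p)$, we have $h(p)-g_i^\T p\leqslant\zeta$ for $i\in\mathcal I$. Let $d$ be the projection of $p$ onto the cone
\[
\{d':(g_j-g_i)^\T d'\leqslant0\ \text{ for all } i\in\mathcal I,\ j=1,\dots,m\}.
\]
By Lemma~\ref{lknown}(b), $\|d-p\|\leqslant K\zeta$. So $r=-g_{\lambda'}-H_{\lambda'}d$ satisfies $\|r\|\leqslant K\zeta$, and $\|d\|\geqslant\omega(0)/4$ for small $\zeta$. Apply the Powell symmetric Broyden correction
\[
B=H_{\lambda'}+\frac{rd^\T+dr^\T}{\|d\|^2}-\frac{(r^\T d)\,dd^\T}{\|d\|^4}.
\]
Then $Bd=-g_{\lambda'}$ and $\|B-H_{\lambda'}\|\leqslant3\|r\|/\|d\|\leqslant K\zeta$. Choose $\zeta$ with $K\zeta\leqslant\varepsilon$. Then $B$ is positive definite, and \eqref{KKT} holds for $(d,\lambda')$.
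\end{proof}

\begin{theo}\label{tupper}
For problems in $\Q$, the following assertions hold.
\begin{itemize}
\item[\rm(i)] A consistent metric $H_{\lambda^*}$ exists, and $\omega(d(H_{\lambda^*}))=0$.
\item[\rm(ii)] Given $\varepsilon\in(0,1-\rho)$ in binary, the following two tasks are in PPAD: find $\lambda\in\Delta_m$ with $\omega(d(H_\lambda))\leqslant\varepsilon\omega(0)$; find a positive definite $B$ and $\lambda\in\Lambda(B)$ with $\|B-H_\lambda\|\leqslant\varepsilon$.
\item[\rm(iii)] If $H_1,\dots,H_m$ take at most two distinct values, both tasks can be solved in polynomial time.
\end{itemize}
\end{theo}
\begin{proof}
Let $J$ be the matrix with rows $g_i^\T$, and let $\Psi(\lambda)$ be the projection of $\lambda+Jp(\lambda)$ onto $\Delta_m$. With $\lambda'=\Psi(\lambda)$, the projection inequality gives
\[
(e_i-\lambda')^\T Jp(\lambda)\leqslant(e_i-\lambda')^\T(\lambda'-\lambda)\leqslant\sqrt2\,\|\lambda'-\lambda\|\quad\text{for all } i.
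\]
Consequently,
\[
\Gamma(\lambda)\leqslant(\sqrt2+\|Jp(\lambda)\|)\,\|\Psi(\lambda)-\lambda\|.
\]
By Brouwer's theorem, $\Psi$ has a fixed point $\lambda^*$. Then $\Gamma(\lambda^*)=0$, and $d(H_{\lambda^*})=p(\lambda^*)$ minimizes $F_{\lambda^*}$. This proves (i). The map $\Psi$ is $K$-Lipschitz and computable in polynomial time, so (ii) follows from Lemmas~\ref{lknown}(c) and~\ref{lround}.

For (iii), let the two values be $H$ and $H'$. Put $B_t=(1-t)H+tH'$, and let $\pi(\lambda)$ be the total weight that $\lambda$ gives to $H'$. Then $H_\lambda=B_{\pi(\lambda)}$. For $\lambda\in\Lambda(B_t)$, the number $\pi(\lambda)-t$ is nonnegative at $t=0$ and nonpositive at $t=1$. After $j$ bisection steps we therefore have $t_\pm$ and $\lambda^\pm\in\Lambda(B_{t_\pm})$ with
\[
t_+-t_-=2^{-j},\qquad\pi(\lambda^-)\geqslant t_-,\qquad\pi(\lambda^+)\leqslant t_+.
\]
Take a convex combination $(\lambda,t)$ of the two pairs $(\lambda^\pm,t_\pm)$ with $\pi(\lambda)=t$, so that $H_\lambda=B_t$. By Lemma~\ref{lpert}, both vectors $g_{\lambda^\pm}=-B_{t_\pm}d(B_{t_\pm})$ are within $K2^{-j}$ of $-B_td(B_t)$. So is $g_\lambda$, and hence $\|p(\lambda)-d(B_t)\|\leqslant K2^{-j}$. The function $h(d)+d^\T B_td$ vanishes at $d(B_t)$ and equals $\Gamma(\lambda)$ at $p(\lambda)$. Thus $\Gamma(\lambda)\leqslant K2^{-j}$, and Lemma~\ref{lround} applies after polynomially many steps.
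\end{proof}

\begin{rem}
The solution of \eqref{newton} also has the form $d=p(\lambda)$. There, $\lambda$ is supported on the maximizers of $g_i^\T d+\frac12d^\T H_id$, so $(d,\lambda)$ is a saddle point. For a consistent metric, $d$ still minimizes $F_\lambda$, but $\lambda$ maximizes only $g_\lambda^\T d$. The game between $d$ and $\lambda$ is no longer zero-sum. This is the source of the lower bounds.
\end{rem}

\section{Complexity Analysis for the Dennis--Mor\'e Condition}

Throughout Sect.~\ref{sconstr}, fix $0<\eta<\rho<1$ and $0<a<1-\rho$. Let $G$ be as in Lemma~\ref{lknown}(d), and let $\gamma\leqslant1$ be as in Remark~\ref{rgamma}.

\subsection{Construction of the Objectives}\label{sconstr}

Three coordinates of the direction will encode a point of the square. The linear parts of the objectives force \eqref{QP} to evaluate $G$ at that point. Unless the point is almost fixed, the active objectives have Hessians that all deflect the direction to the same side.

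Choose $c\in(\eta/\rho,1)$ and rational vectors $u_1,\dots,u_N\in\R^2$ such that
\begin{equation}\label{polygon}
\|u_l\|\leqslant1,\qquad\max_lu_l^\T p\geqslant c\|p\|\quad\text{for all }p\in\R^2.
\end{equation}
A small perturbation of a regular $N$-gon with $\cos(\pi/N)>c$ will do. If $\eta<\rho/2$, we take $c<1/2$ and $N=3$. Then fix a rational $\varepsilon$ with
\begin{equation}\label{eps}
0<\varepsilon<\min\{a/16,c\},\qquad\rho^2(c-\varepsilon)^2-6\varepsilon>(\eta+9\varepsilon)^2.
\end{equation}

Let $\Pi$ be the projection onto $[0,1]^2$. For $y=(t,w)\in\R\times\R^2$ with $t>0$, define
\begin{equation}\label{qdef}
q(y)=w-\varepsilon t\,G\Bigl(\Pi\Bigl(\frac{w}{\varepsilon t}\Bigr)\Bigr).
\end{equation}
All gates are positively homogeneous. So the subtracted term is computed by a circuit for $G\circ\Pi$ that receives the input $w$ and has each constant input multiplied by $\varepsilon t$. Using $\max\{\alpha,\beta\}=\beta+\max\{0,\alpha-\beta\}$, we obtain in polynomial time a representation
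\[
v_j(y)=\max\{0,b_j(y,v(y))\},\quad j=1,\dots,L,\qquad q(y)=P(y,v(y)).
\]
Here $b_j:\R^{3+L}\to\R$ and $P:\R^{3+L}\to\R^2$ are rational linear maps, and $b_j(y,v)$ depends only on $y,v_1,\dots,v_{j-1}$. This recursion defines $v(y)$ for all $y\in\R^3$. Let $C\geqslant1$ be an integer bound, of polynomial size, on the absolute values of all the coefficients. Set
\[
W_j=(1+2C)^{L-j+1},\qquad W=2\sum_jW_j,\qquad D=2(1+C)^L,
\]
and
\[
\Phi(y,v)=\max_lu_l^\T P(y,v)+\sum_jW_jv_j+W\max\Bigl\{0,\ \max_j(-v_j),\ \max_j(b_j(y,v)-v_j)\Bigr\}.
\]
The following lemma is a penalized and quantitative form of the circuit simulation in \cite{Mehta}.

\begin{lem}\label{lsharp}
For all $y\in\R^3$ and $v\in\R^L$,
\[
\Phi(y,v)\geqslant\Phi(y,v(y))+\|v-v(y)\|_1,\qquad\|v(y)\|_1\leqslant D\|y\|.
\]
\end{lem}
\begin{proof}
Let $f_j=v_j-v_j(y)$ and $S_j=\sum_{i\leqslant j}|f_i|$. Let $\nu\geqslant0$ be the value at $(y,v)$ of the maximum that multiplies $W$. This maximum vanishes at $(y,v(y))$. We have
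\[
v_j\geqslant\max\{0,b_j(y,v)\}-\nu\geqslant v_j(y)-CS_{j-1}-\nu.
\]
Hence $f_j=|f_j|-2\max\{0,-f_j\}\geqslant|f_j|-2CS_{j-1}-2\nu$. It follows that
\[
\sum_jW_jf_j+W\nu\geqslant\sum_j\Bigl(W_j-2C\sum_{i>j}W_i\Bigr)|f_j|=(1+2C)S_L.
\]
The first term of $\Phi$ changes by at most $\|P(y,v)-P(y,v(y))\|\leqslant2CS_L$. This proves the first inequality. The second follows from $\|y\|_1+\sum_{i\leqslant j}v_i(y)\leqslant(1+C)^j\|y\|_1$, which holds by induction on $j$.
\end{proof}

Choosing one term in each of the two outer maxima expresses $\Phi$ as the maximum of $m=N(2L+1)$ linear forms
\[
\ell_i(y,v)=\alpha_i^\T y+\beta_i^\T v,\qquad i=1,\dots,m.
\]
Let $l(i)$ be the index chosen in the first maximum. Set
\[
\delta=\frac{\varepsilon}{\max\{1,\max_i\|\alpha_i\|_1\}},\qquad
\tau=\frac{a\varepsilon^2\gamma}{160C},\qquad
\xi=\frac{a\delta\tau}{4},\qquad
M=\max\Bigl\{\frac{12}{a\delta},\frac{D+1}{\varepsilon}\Bigr\}.
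\]
For $d=(t,w,s,z)\in\R\times\R^2\times\R^L\times\R^m$ and $y=(t,w)$, define $g_i$ and $H_i$ by
\begin{equation}\label{instance}
\begin{aligned}
g_i^\T d&=-t+\delta\,\ell_i(y,Ms)+\xi z_i,\\
H_id&=\bigl(t+\rho\,u_{l(i)}^\T w,\ \ w+\rho t\,u_{l(i)},\ \ s,\ \ z\bigr).
\end{aligned}
\end{equation}
These data are computable in polynomial time. We have $\|H_i-I\|\leqslant\rho$, and the first coordinate of every $g_i$ is at most $-1+\varepsilon$. So the problem belongs to $\Q$. The $z$-block of $\nabla F_i(x)$ is $\xi e_i$ plus a vector that does not depend on $i$. Thus the gradients are affinely independent at every point.

\begin{lem}\label{lkey}
For the problem \eqref{instance}, suppose that $B\geqslant aI$, $\lambda\in\Lambda(B)$ and $E(B,\lambda)\leqslant1$. Write $d(B)=(t,w,s,z)$. Then $t>0$, and at least one of the following holds:
\begin{itemize}
\item[\rm(i)] the point $\bar p=\Pi(w/(\varepsilon t))$ satisfies $\|G(\bar p)-\bar p\|\leqslant\gamma$;
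\item[\rm(ii)] $E(B,\lambda)>\eta$ and $\emin(H_\lambda)<1-\eta$.
\end{itemize}
\end{lem}
\begin{proof}
Put $d=d(B)$, $y=(t,w)$ and $v=Ms$.

We first bound $d$. Since $E(B,\lambda)\leqslant1$ and $\|H_\lambda\|\leqslant2$,
\begin{equation}\label{glam}
3/4\leqslant1-\varepsilon\leqslant\|g_\lambda\|\leqslant3\|d\|.
\end{equation}
Lemma~\ref{lsharp} at $y=0$ shows that $\max_i\beta_i^\T v'\geqslant0$ for every $v'$. By separation, $\beta_\mu=0$ for some $\mu\in\Delta_m$. Using $\delta\|\alpha_\mu\|\leqslant\varepsilon$ and $\xi\leqslant\varepsilon$, we get
\[
a\|d\|^2\leqslant d^\T Bd=-h(d)\leqslant-g_\mu^\T d\leqslant t+2\varepsilon\|d\|\leqslant2\|d\|.
\]
Together with \eqref{glam} and $\varepsilon<a/16$, this gives
\begin{equation}\label{dbounds}
\frac14\leqslant\|d\|\leqslant\frac2a,\qquad t\geqslant\|d\|(a\|d\|-2\varepsilon)\geqslant\frac a{32}.
\end{equation}

Next we show that $v$ nearly evaluates the circuit. If $\lambda_i>0$, then \eqref{KKT} and \eqref{dbounds} give
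\begin{equation}\label{active}
\ell_i(y,v)\geqslant\Phi(y,v)-2\xi\|d\|/\delta\geqslant\Phi(y,v)-\tau.
\end{equation}
The $s$-block of $g_\lambda$ is $\delta M\beta_\lambda$. By \eqref{glam} and \eqref{dbounds}, $\|\beta_\lambda\|\leqslant6/(a\delta M)\leqslant1/2$. Therefore
\[
\Phi(y,v(y))\geqslant\ell_\lambda(y,v(y))\geqslant\Phi(y,v)-\tau-\tfrac12\|v-v(y)\|_1.
\]
Lemma~\ref{lsharp} now yields $\|v-v(y)\|_1\leqslant2\tau$. Write $\bar q=P(y,v)$. Since $2\tau\leqslant1/4\leqslant\|d\|$, we obtain
\begin{equation}\label{evaluate}
\|\bar q-q(y)\|\leqslant4C\tau,\qquad\|s\|\leqslant\frac{D\|d\|+2\tau}{M}\leqslant\varepsilon\|d\|.
\end{equation}

Suppose first that $\|\bar q\|\leqslant\tau/\varepsilon$. Then $\|q(y)\|\leqslant5C\tau/\varepsilon$. The map $\Pi$ is nonexpansive and fixes $G(\bar p)$. So \eqref{qdef} and \eqref{dbounds} give
\[
\|\bar p-G(\bar p)\|\leqslant\Bigl\|\frac w{\varepsilon t}-G(\bar p)\Bigr\|=\frac{\|q(y)\|}{\varepsilon t}\leqslant\frac{160C\tau}{a\varepsilon^2}=\gamma,
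\]
which is (i).

Suppose now that $\|\bar q\|>\tau/\varepsilon$, and let $u=\sum_i\lambda_iu_{l(i)}$. The difference $\Phi-\ell_i$ is the sum of the nonnegative deficits in the two maxima. By \eqref{active}, $u_{l(i)}^\T\bar q\geqslant\max_lu_l^\T\bar q-\tau$ whenever $\lambda_i>0$. Hence \eqref{polygon} gives
\[
u^\T\bar q\geqslant c\|\bar q\|-\tau\geqslant(c-\varepsilon)\|\bar q\|>0.
\]
In particular $\|u\|\geqslant c-\varepsilon$, and $\emin(H_\lambda)=1-\rho\|u\|<1-\eta$ by \eqref{eps}.

It remains to bound the error from below. Since $4C\tau\leqslant\varepsilon a/32\leqslant\varepsilon t$, relations \eqref{qdef} and \eqref{evaluate} give $\|\bar q-w\|\leqslant(1+\sqrt2)\varepsilon t$. So $u^\T w\geqslant-3\varepsilon t$. Put $\eta_1=\eta+9\varepsilon$. By \eqref{eps}, $\eta_1<1$ and
\[
\|w+\rho tu\|^2+\|z\|^2\geqslant\|w\|^2+\bigl(\rho^2(c-\varepsilon)^2-6\varepsilon\bigr)t^2+\|z\|^2>\eta_1^2\|(t,w,z)\|^2.
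\]
The left side is the squared norm of the $(w,z)$-part of $H_\lambda d$. The same part of $g_\lambda$ has norm at most $2\varepsilon\leqslant8\varepsilon\|d\|$. Also $\|(t,w,z)\|\geqslant(1-\varepsilon)\|d\|$ by \eqref{evaluate}. Consequently,
\[
\|g_\lambda+H_\lambda d\|>\bigl(\eta_1(1-\varepsilon)-8\varepsilon\bigr)\|d\|\geqslant\eta\|d\|.
\]
This proves (ii).
\end{proof}

\subsection{Sharp Thresholds}

\begin{theo}\label{tmain}
Fix $\rho\in(0,1)$, $a\in(0,1-\rho)$ and $\eta>0$. Consider the following task: given a problem in $\Q$, find $B\geqslant aI$ and $\lambda\in\Lambda(B)$ with $E(B,\lambda)\leqslant\eta$.
\begin{itemize}
\item[\rm(i)] If $\eta\geqslant\rho$, then $B=I$ with any $\lambda\in\Lambda(I)$ is a solution.
\item[\rm(ii)] If $\eta<\rho$, the task is PPAD-complete. It remains so for problems in which the gradients are affinely independent at every point, the Hessians agree with $I$ outside one $3\times3$ block, and the number of distinct Hessians is bounded in terms of $\eta/\rho$.
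\item[\rm(iii)] If $\eta<\rho/2$, three distinct Hessians suffice in {\rm(ii)}. With at most two distinct Hessians, the task can be solved in polynomial time for every $\eta>0$.
\end{itemize}
The same assertions hold with $\|B-H_\lambda\|$ in place of $E(B,\lambda)$.
\end{theo}
\begin{proof}
Assertion (i) follows from $\|I-H_\lambda\|\leqslant\rho$. For membership in PPAD and for the algorithm in (iii), apply Theorem~\ref{tupper} with accuracy $\min\{\eta,1-\rho-a\}$. It gives $\|B-H_\lambda\|\leqslant\eta$ and $B\geqslant aI$.

Let $\eta<\rho$. A solution of either version of the task for the problem \eqref{instance} satisfies the hypotheses of Lemma~\ref{lkey} and violates alternative (ii) of that lemma. We compute $d(B)=-B^{-1}g_\lambda$ and then $\bar p$. By Remark~\ref{rgamma}, this yields a fixed point of $G$ in polynomial time. Hardness follows from Lemma~\ref{lknown}(d). The additional properties were established in Sect.~\ref{sconstr}.
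\end{proof}

We turn to the tolerance in \cite[Theorem 4]{CLY}. At the iteration $k_0$ from which that theorem applies, its hypotheses (a), (c) and (d) ask for constants $a_0,\epsilon_0>0$ with
\[
B\geqslant a_0I,\qquad\|B-H_\lambda\|<\epsilon_0/2,\qquad\epsilon_0\leqslant(1-\sigma)a_0,
\]
where $\sigma\in(0,1)$ is the Armijo parameter. Such constants exist if and only if
\begin{equation}\label{tol}
\|B-H_\lambda\|<\frac{1-\sigma}{2}\,\emin(B).
\end{equation}
The hypotheses (b), (e) and (f) of that theorem are no restriction for quadratics, since the neighborhood can be all of $\R^n$.

\begin{theo}\label{ttol}
Fix $\rho,\sigma\in(0,1)$ and let $\kappa=(1+\rho)/(1-\rho)$. Consider the following task: given a problem in $\Q$, find a positive definite $B$ and $\lambda\in\Lambda(B)$ that satisfy \eqref{tol}.
\begin{itemize}
\item[\rm(i)] If $\kappa<(3-\sigma)/(1+\sigma)$, then $B=I$ with any $\lambda\in\Lambda(I)$ is a solution.
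\item[\rm(ii)] If $\kappa>(3-\sigma)/(1+\sigma)$, the task is PPAD-complete, even for problems whose gradients are affinely independent at every point.
\end{itemize}
\end{theo}
\begin{proof}
Put $\eta=(1-\sigma)/2<1/2$ and $a=(1-\rho)/2$. The two cases are $\rho<\eta$ and $\rho>\eta$, so (i) is immediate. Membership in PPAD follows from Theorem~\ref{tupper}(ii) with accuracy $\eta a/2$, which ensures $\emin(B)\geqslant a$.

Let $\rho>\eta$, and let $(B,\lambda)$ be a solution for the problem \eqref{instance}. Write $b=\emin(B)$. By \eqref{tol},
\[
(1-\eta)b<\emin(H_\lambda)<(1+\eta)b.
\]
In this problem $1-\rho\leqslant\emin(H_\lambda)\leqslant1$. Hence $b>a$ and $E(B,\lambda)<\eta b<\eta/(1-\eta)<1$, so Lemma~\ref{lkey} applies. If $b\leqslant1$, then $E(B,\lambda)<\eta$. If $b>1$, then $\emin(H_\lambda)>1-\eta$. Alternative (ii) of the lemma fails in both cases, and we recover a fixed point of $G$ as before.
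\end{proof}

\begin{rem}\label{rscale}
For the value $\sigma=0.1$ used in \cite{CLY}, the threshold is $\kappa=29/11$. Being close to the Pareto set does not remove the hardness. Multiplying all $g_i$ by a positive factor multiplies $d(B)$, $\omega(0)$, $\omega(d(B))$ and the Pareto set by that factor, and leaves $\Lambda(B)$ and $E(B,\lambda)$ unchanged.
\end{rem}

\section{Uniform Local Convergence}

The problems \eqref{instance} have exponentially large and small coefficients, and Sect.~4 concerns a sufficient condition for fast convergence. We now measure the actual progress of the step, on problems that are polynomially scaled.

Some restriction on $B$ is needed for this purpose. Suppose that $h(d)=g_i^\T d<0$. Then some positive definite $B$ satisfies $Bd=-g_i$, and $d=d(B)$ by \eqref{KKT}. So one could solve \eqref{newton} first and fit a matrix afterwards. We require only that $B$ reproduce the curvature, up to scale, where the objectives agree on it.

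\begin{defi}
A positive definite matrix $B$ is \emph{faithful} if there is $c>0$ such that $Bv=cH_1v$ whenever $H_1v=\dots=H_mv$.
\end{defi}

Every positive definite linear combination of the Hessians is faithful. The factor $c$ covers arbitrary step sizes, because $\alpha d(B)=d(B/\alpha)$ for $\alpha>0$.

\begin{theo}\label{tstep}
Fix $\rho\in(0,1)$, and consider problems in $\Q$ with $m$ objectives. Put
\[
\delta=\frac{\rho}{80m^2},\qquad\varepsilon_m=\frac{(1-\rho)\delta^2}{4}.
\]
\begin{itemize}
\item[\rm(i)] For every fixed $\varepsilon>0$, one can find in polynomial time a vector $\nu\in\Delta_m$ with $\omega(d(H_\nu))\leqslant\varepsilon\omega(0)$.
\item[\rm(ii)] Finding a faithful $B$ with $\omega(d(B))\leqslant\varepsilon_m\omega(0)$ is PPAD-complete. The same holds if $B$ must have the form $H_\nu$ with $\nu\in\Delta_m$.
\item[\rm(iii)] Finding any positive definite $B$ and $\lambda\in\Lambda(B)$ with $E(B,\lambda)\leqslant\varepsilon_m$ is PPAD-complete.
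\end{itemize}
Hardness holds for problems in which $\|g_i\|\leqslant2$, and $\|\sum_ic_i\nabla F_i(x)\|\geqslant\delta\|(c_1,\dots,c_m)\|$ for all $x$ whenever $\sum_ic_i=0$.
\end{theo}
\begin{proof}
For (i) we use Maurey's sampling argument, as in \cite{Barman}. Let $H_{\lambda^*}$ be a consistent metric, $d^*=d(H_{\lambda^*})$ and $j=\lceil4(1-\rho)^{-4}\varepsilon^{-2}\rceil$. Let $\nu$ be the average of $j$ unit vectors drawn independently with probabilities $\lambda^*$. Since $\|(H_i-I)d^*\|\leqslant\|d^*\|$, the expectation of $\|(H_\nu-H_{\lambda^*})d^*\|^2$ is at most $\|d^*\|^2/j$. For some outcome, Lemma~\ref{lpert} then gives
\[
\omega(d(H_\nu))\leqslant\|H_{\lambda^*}(d(H_\nu)-d^*)\|\leqslant\frac{2\omega(0)}{(1-\rho)^2\sqrt j}\leqslant\varepsilon\omega(0).
\]
There are at most $m^j$ outcomes, and each can be tested by convex quadratic programming.

Membership in (ii) and (iii) follows from Theorem~\ref{tupper}. For hardness, let $(U,V)$ be a $k\times k$ game with payoffs in $[0,1]$. Let $m=2k$, and form the usual symmetrization
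\[
A=\begin{pmatrix}0&\mathbf 1+U\\(\mathbf 1+V)^\T&0\end{pmatrix},
\]
where $\mathbf 1$ is the all-ones matrix. Its rows $a_i^\T$ have norm at most $2\sqrt m$. For $d=(t,w,z)\in\R\times\R^m\times\R^m$, define
\[
g_i=(-1,\,-\delta a_i,\,\delta e_i),\qquad H_id=(t+\rho w_i,\ w+\rho te_i,\ z).
\]
This problem belongs to $\Q$ and has the two properties in the last sentence of the theorem.

Let $B$ solve (ii) or (iii). Write $d=d(B)=(t,w,z)$, and let $\lambda$ be the unique element of $\Lambda(B)$. We claim that some $\mu\in\Delta_m$ satisfies
\begin{equation}\label{claim}
\|g_\mu+H_\mu d\|\leqslant\delta^2,\qquad\|\mu-\lambda\|_1\leqslant2\delta\sqrt m.
\end{equation}
In case (iii), $(1-\rho)\|d\|\leqslant\|H_\lambda d\|\leqslant2+\varepsilon_m\|d\|$. So $\|d\|\leqslant4/(1-\rho)$, and $\mu=\lambda$ works. In case (ii), choose $\mu$ attaining $\omega(d)\leqslant2\varepsilon_m\leqslant\delta^2$. As $B$ is symmetric and faithful, the $z$-block of $Bd=-g_\lambda$ reads $cz=-\delta\lambda$. Since $\|z+\delta\mu\|\leqslant\delta^2$, we get $\|\mu-\lambda/c\|_1\leqslant\delta\sqrt m$. Summing the coordinates gives $|1-1/c|\leqslant\delta\sqrt m$, and \eqref{claim} follows.

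Let $r=w+\rho t\mu$. The three blocks of the first inequality in \eqref{claim} give
\[
|t+\rho\mu^\T w-1|\leqslant\delta^2,\qquad\|r\|\leqslant3\delta\sqrt m,\qquad\|z\|\leqslant2\delta.
\]
Therefore
\[
t(1-\rho^2\|\mu\|^2)=t+\rho\mu^\T(w-r)\geqslant1-\delta^2-3\delta\sqrt m\geqslant\tfrac12,
\]
and so $t\geqslant1/2$. Moreover,
\[
\frac{g_i^\T d+t}{\delta}=\rho t(A\mu)_i-a_i^\T r+z_i,\qquad|a_i^\T r|+|z_i|\leqslant8\delta m.
\]
By \eqref{KKT} and \eqref{claim}, every $i$ with $\lambda_i>0$ satisfies
\begin{equation}\label{nash}
\max_{i'}(A\lambda)_{i'}-(A\lambda)_i\leqslant\frac{32\delta m}{\rho}+8\delta\sqrt m\leqslant\frac{40\delta m}{\rho}=\frac1{4k}.
\end{equation}

Split $\lambda$ into two blocks of length $k$, with total weights $\vartheta$ and $1-\vartheta$. The entries of $A\lambda$ lie in $[1-\vartheta,2(1-\vartheta)]$ on the first block and in $[\vartheta,2\vartheta]$ on the second. If $\vartheta\geqslant1/2$, then \eqref{nash} gives $2(1-\vartheta)\geqslant\vartheta-1/4$, that is, $\vartheta\leqslant3/4$. The other case is symmetric, so both weights are at least $1/4$. Normalize the two blocks. By \eqref{nash}, every pure strategy that is used is within $1/k$ of a best response in $(U,V)$. This is a $1/k$-approximate Nash equilibrium, and it is computable from $B$ in polynomial time. Lemma~\ref{lknown}(e) completes the proof.
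\end{proof}

\begin{cor}\label{corder}
Fix $\rho\in(0,1)$ and $K_0,r_0,\beta>0$. Suppose that a polynomial-time algorithm returns, for every problem in $\Q$ with $\omega(0)\leqslant r_0$, a faithful $B$ such that
\[
\omega(d(B))\leqslant K_0\,\omega(0)^{1+\beta}.
\]
Then every problem in PPAD can be solved in polynomial time.
\end{cor}
\begin{proof}
In the problem constructed above, multiply all $g_i$ by $2^{-j}$. Some $j=O(\log m)$ ensures $\omega(0)\leqslant r_0$ and $K_0\omega(0)^\beta\leqslant\varepsilon_m$. By Remark~\ref{rscale}, the returned matrix solves the task of Theorem~\ref{tstep}(ii) for the original problem.
\end{proof}

The constants in Corollary~\ref{corder} are uniform over $\Q$. Both a consistent metric and the Newton step \eqref{newton} satisfy such an estimate, since they give $\omega(d)=0$.

\section{An Exact Example for the BFGS Update}

The method VMM-BFGS of \cite{CLY} starts from $B_0=I$. It backtracks from $\alpha=1$ until
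\[
F_{\lambda^k}(x_k+\alpha d_k)-F_{\lambda^k}(x_k)\leqslant\sigma\alpha\theta_k,\qquad\theta_k=-\tfrac12d_k^\T B_kd_k.
\]
With $s_k=x_{k+1}-x_k$ and $y_k=\nabla F_{\lambda^k}(x_{k+1})-\nabla F_{\lambda^k}(x_k)$, and provided $s_k^\T y_k>0$, it sets
\[
B_{k+1}=B_k-\frac{B_ks_ks_k^\T B_k}{s_k^\T B_ks_k}+\frac{y_ky_k^\T}{s_k^\T y_k}.
\]
We run it with stopping tolerance zero. The following example shows that the approximation hypothesis cannot be deleted from \cite[Theorem 4]{CLY}. Orbits with a rotational symmetry were used for nonconvex scalar problems by Dai \cite{Dai} and Mascarenhas \cite{Mas}.

\begin{exam}\label{ex}
Let
\[
R=\begin{pmatrix}0&-1\\1&1\end{pmatrix},\quad
A=\begin{pmatrix}15&8\\8&32\end{pmatrix},\quad
B_0=\frac1{13}\begin{pmatrix}240&180\\180&304\end{pmatrix},\quad
x_0=\begin{pmatrix}1\\0\end{pmatrix},
\]
and let $F_{j+1}(x)=\frac12(R^{-j}x)^\T A(R^{-j}x)$ for $j=0,1,2$. The matrices $A$ and $B_0$ are positive definite, and $R^3=-I$. The method is invariant under linear changes of variables, so passing to the variable $B_0^{1/2}x$ gives an equivalent run that starts from the identity.

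For $d_0=(-1,\frac14)^\T$ we have
\[
B_0d_0=(-15,-8)^\T=-\nabla F_1(x_0),\qquad
\bigl(\nabla F_i(x_0)^\T d_0\bigr)_{i=1}^3=\Bigl(-13,-\frac{117}4,-26\Bigr).
\]
By the KKT conditions, $d_0$ is the direction and $\lambda^0=e_1$ is the only multiplier. Since
\[
F_1(x_0+d_0)-F_1(x_0)=-\tfrac{13}2=\theta_0<\sigma\theta_0,
\]
the unit step is accepted for every $\sigma\in(0,1)$. Then $y_0=(-13,0)^\T$ and $s_0^\T y_0=s_0^\T B_0s_0=13$. Hence
\[
x_1=\tfrac14Rx_0,\qquad B_1=\frac1{13}\begin{pmatrix}184&60\\60&240\end{pmatrix}=R^{-\T}B_0R^{-1}.
\]
We have $F_{i+1}(Rx/4)=F_i(x)/16$, with indices modulo $3$. So one iteration commutes with the map $(x,B)\mapsto(Rx/4,\,R^{-\T}BR^{-1})$. By induction, all steps are unit steps and
\[
x_{k+3}=-\tfrac1{64}x_k\neq0,\qquad B_{k+3}=B_k.
\]
Thus the matrices are bounded and uniformly positive definite, but $x_k$ converges to the unique Pareto point $0$ only linearly. The quotient in \eqref{DMlimit} has period $3$. It is positive because $(B_0-A)d_0=(-2,-8)^\T\neq0$.
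\end{exam}

\begin{rem}
The gradients in Example~\ref{ex} all vanish at the limit. To make them affinely independent, replace $F_i(x)$ by $F_i(x)+\xi z_i+\frac12\|z\|^2$, with $z\in\R^3$ and $\xi>0$. Start from $z=0$, and extend $B_0$ by an identity block. The inequalities that determine the multiplier and the step size in Example~\ref{ex} are strict. So any finite number of iterations depends continuously on $\xi$ near $0$. Even with affinely independent gradients, and with $m$, $n$ and the Hessians fixed, the Dennis--Mor\'e error can therefore stay above a fixed positive constant for arbitrarily many iterations.
\end{rem}

\section{Conclusions}

We have determined how well a common matrix can be matched efficiently to its own multiplier, at a given point of a strongly convex quadratic problem and with exact subproblem solutions. The consequences for the method of \cite{CLY} are as follows.
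\begin{itemize}
\item[1.] A perfect match always exists. Unless PPAD is solvable in polynomial time, no efficient rule with $B\geqslant aI$ improves by a constant on the worst-case Dennis--Mor\'e error of the identity.
\item[2.] The tolerance of the superlinear convergence theorem passes from trivial to PPAD-complete at $\kappa=(3-\sigma)/(1+\sigma)$.
\item[3.] Under the same complexity assumption, no efficient choice of faithful matrices gives a one-step estimate of order above one that is uniform over $\Q$.
\item[4.] Without the approximation hypothesis, VMM-BFGS can converge only linearly, even with unit steps and uniformly positive definite matrices.
\end{itemize}
Our bounds treat the scaling of the objectives as fixed. It remains to be seen whether they persist when the matrix is chosen together with objective-wise scalings, as in \cite{CTY,CY}.

\end{document}
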